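# A Short Proof of the Unified Kantorovich–Smale Convergence Theorem for a Deformed Newton Method in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the semilocal convergence theorem of Lin, Zhao, Šmarda, Khan, and Wu for the deformed Newton (midpoint) method, under their majorant condition on the second derivative and their bound on the initial residual. A single Hermite–Hadamard type inequality compares the operator with its scalar majorant and leads to convergence, the error estimate, and local uniqueness. The limiting case in which the majorant has a double root is included. Two examples are worked out.

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, let $\Omega\subset X$ be open and convex, and let $F:\Omega\to Y$ be twice Fréchet differentiable. We are concerned with the iterative solution of

$$F(x)=0. \tag{1}$$

The basic iteration for (1) is Newton's method,

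$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n). \tag{2}$$

Its classical convergence criteria are those of Kantorovich [1] and Smale [2], which Wang [3] unified by means of a scalar majorant built from a function $L$. Evaluating the derivative halfway along the Newton step gives the deformed Newton method, or midpoint method (see Traub [4] and Frontini and Sormani [5]):

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=x_n-F'\Big(\frac{x_n+y_n}{2}\Big)^{-1}F(x_n). \tag{3}$$

In Banach spaces, (3) was studied under Kantorovich type conditions in [6–8] and under the $\gamma$-condition in [9]. Lin, Zhao, Šmarda, Khan, and Wu [10, Theorem 5] obtained one theorem covering both types of condition. Theirs is the only earlier proof in this generality that we know. It differentiates the scalar iteration map to show that the map is increasing, expands $F(x_{n+1})$ into five integrals, and carries seven inequalities through an induction.

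We prove their theorem with the same convergence criterion and the same error estimate. The new ingredient is Lemma 3, an operator form of the Hermite–Hadamard inequality, which replaces the expansion and also gives uniqueness. The ordinary Hermite–Hadamard inequality replaces the differentiation of the iteration map, and the induction carries two inequalities. No result of [10] is assumed.

Several ideas are borrowed. The normalization, the induction hypothesis, and the plan of the uniqueness argument follow the treatment of (2) by Ferreira and Svaiter [11]; Ling and Xu [12] used a similar plan for Halley's method. The order on $X\times\mathbb R$ is the familiar Bishop–Phelps, or Lorentz cone, order. Cones of this kind were applied to Newton's method by Meyer [13] and to contractions by Németh [14]. The estimates of Lemma 2 and the bound on $x_{n+1}-y_n$ occur in substance in [10] and are proved again here.

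## 2. Main Results

Let $L$ be a positive $C^1$ function on $[0,R)$ with $L'$ nonnegative and nondecreasing, and let $\alpha\in(0,R)$ satisfy $\int_0^\alpha L(u)\,du=1$. Put

$$\beta=\int_0^\alpha uL(u)\,du,\qquad g(t)=\eta-t+\int_0^t(t-u)L(u)\,du,\qquad\text{where } 0<\eta\le\beta. \tag{4}$$

Since $g''=L$, the function $g'$ is convex and increases strictly from $g'(0)=-1$ to $g'(\alpha)=0$. Hence $g$ decreases strictly on $[0,\alpha]$ from $\eta$ to $\eta-\beta\le0$, and it has exactly one root $r_1$ in $(0,\alpha]$. Method (3) applied to $g$ reads

$$t_0=0,\qquad s_n=t_n-\frac{g(t_n)}{g'(t_n)},\qquad m_n=\frac{t_n+s_n}{2},\qquad t_{n+1}=t_n-\frac{g(t_n)}{g'(m_n)}. \tag{5}$$

We use three textbook facts.

- *Hermite–Hadamard inequality.* If $h$ is continuous and convex on $[a,b]$, then $\int_a^b h\ge(b-a)\,h\big(\frac{a+b}2\big)$.
- *Banach lemma.* If $A$ is a bounded operator on $X$ and $\|A-I\|\le q<1$, then $A$ is invertible and $\|A^{-1}\|\le1/(1-q)$.
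- *Mean value inequality* [15, (8.5.1)]. Let $\varphi$ (with values in a Banach space) and $\psi$ (real) be continuous on $[0,1]$ and differentiable on $(0,1)$, with $\|\varphi'\|\le\psi'$ there. Then $\|\varphi(\tau)-\varphi(0)\|\le\psi(\tau)-\psi(0)$ for $0\le\tau\le1$.

**Lemma 1.** *The sequences (5) are well defined, $0\le t_n<s_n<t_{n+1}<r_1$, and $t_n\to r_1$.*

*Proof.* For $0\le t\le s<r_1$, the Hermite–Hadamard inequality gives

$$-g(t)=\int_t^{r_1}g'(u)\,du\ \ge\ (r_1-t)\,g'\Big(\frac{t+r_1}2\Big)>(r_1-t)\,g'\Big(\frac{t+s}2\Big),$$

so $t<t-g(t)/g'\big(\frac{t+s}2\big)<r_1$. Let $t=t_n\in[0,r_1)$. The choice $s=t_n$ gives $t_n<s_n<r_1$, and then $s=s_n$ gives $t_{n+1}<r_1$. Since $-1\le g'(t_n)<g'(m_n)<0$, we also have

$$0<g(t_n)\le s_n-t_n<t_{n+1}-t_n.$$

Thus $\{t_n\}$ increases to a limit in $[0,r_1]$ at which $g$ vanishes, and this limit is $r_1$. □

The conditions on $F$ are those of [10]. Let $x_0\in\Omega$, let $F'(x_0)$ be invertible, write $\rho(x)=\|x-x_0\|$, and assume

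$$\begin{gathered}
\|F'(x_0)^{-1}F(x_0)\|\le\eta,\qquad \|F'(x_0)^{-1}F''(x_0)\|\le L(0),\\
\|F'(x_0)^{-1}(F''(y)-F''(x))\|\le\int_{\rho(x)}^{\rho(x)+\|y-x\|}L'(u)\,du
\end{gathered} \tag{6}$$

for all $x,y\in\Omega$ with $\rho(x)+\|y-x\|<\alpha$. Replacing $F$ by $F'(x_0)^{-1}F$ does not change its zeros, the iteration (3), or the conditions (6). In the following lemmas and proofs we therefore take $Y=X$ and $F'(x_0)=I$.

On $X\times\mathbb R$ define

$$(x,t)\preceq(y,s)\iff\|y-x\|\le s-t,\qquad P=\{(x,t):x\in\Omega,\ \|x-x_0\|\le t\le\alpha\}.$$

The relation $\preceq$ is transitive, the set $P$ is convex, and $(x_0,0)\preceq(x,t)$ for every $(x,t)\in P$.

**Lemma 2.** *Assume (6). If $(x,t)\preceq(y,s)$ are points of $P$ and $s<\alpha$, then*

$$\|F^{(j)}(y)-F^{(j)}(x)\|\le g^{(j)}(s)-g^{(j)}(t),\qquad j=1,2. \tag{7}$$

*Moreover, $F'(y)$ is invertible and $\|F'(y)^{-1}\|\le-1/g'(s)$.*

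*Proof.* We have $\rho(x)\le t$ and $\|y-x\|\le s-t$, so (6) applies. As $L'$ is nonnegative and nondecreasing, the integral in (6) is at most $\int_t^sL'(u)\,du$. This is (7) for $j=2$.

Comparing with $(x_0,0)$, we obtain $\|F''(z)\|\le g''(m)$ for all $(z,m)\in P$ with $m<\alpha$. The mean value inequality for $F'(x+\tau(y-x))$ and $g'(t+\tau(s-t))$ now gives (7) for $j=1$. Comparing again with $(x_0,0)$, we get $\|F'(y)-I\|\le1+g'(s)<1$, and the Banach lemma applies. □

**Lemma 3.** *Assume (6). If $(x,t)\preceq(y,s)\preceq(w,v)$ are points of $P$ and $t<\alpha$, then*

$$\Big\|F(w)-F(x)-F'\Big(\frac{x+y}2\Big)(w-x)\Big\|\le g(v)-g(t)-g'\Big(\frac{t+s}2\Big)(v-t). \tag{8}$$

*Proof.* Write $(x,t)=(c-d,a-\delta)$ and $(w,v)=(c+d,a+\delta)$. Then $\|d\|\le\delta$, and $a+\tau\delta<\alpha$ for $0\le\tau<1$. The functions

$$\varphi(\tau)=F(c+\tau d)-F(c-\tau d)-2\tau F'(c)d,\qquad \psi(\tau)=g(a+\tau\delta)-g(a-\tau\delta)-2\tau g'(a)\delta$$

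vanish at $\tau=0$ together with their first derivatives. By (7), for $0<\tau<1$,

$$\|\varphi''(\tau)\|=\big\|[F''(c+\tau d)-F''(c-\tau d)](d,d)\big\|\le[g''(a+\tau\delta)-g''(a-\tau\delta)]\,\delta^2=\psi''(\tau).$$

Two applications of the mean value inequality give $\|\varphi(1)\|\le\psi(1)$, that is,

$$\|F(w)-F(x)-F'(c)(w-x)\|\le g(v)-g(t)-g'(a)(v-t).$$

Next, $(y,s)\preceq(w,v)$ is equivalent to $\big(\frac{x+y}2,\frac{t+s}2\big)\preceq(c,a)$, so (7) gives

$$\Big\|\Big[F'(c)-F'\Big(\frac{x+y}2\Big)\Big](w-x)\Big\|\le\Big[g'(a)-g'\Big(\frac{t+s}2\Big)\Big](v-t).$$

Adding the last two inequalities proves (8). □

We write $S(x_0,r)$ for the open ball of center $x_0$ and radius $r$.

**Theorem 4** (cf. [10, Theorem 5]). *Let $L,\alpha,\beta,g,r_1$ be as above, with $0<\eta\le\beta$. Let $F:\Omega\to Y$ be twice Fréchet differentiable and satisfy (6), and let $\overline{S(x_0,r_1)}\subset\Omega$. Then the iterates (3) are well defined, stay in $\overline{S(x_0,r_1)}$, and converge to a solution $x^*$ of (1), with*

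$$\|x_n-x^*\|\le r_1-t_n,\qquad n\ge0. \tag{9}$$

*There is no other solution in $\Omega\cap\overline{S(x_0,\alpha)}$.*

*Proof.* We show by induction that

$$(x_n,t_n)\in P,\qquad\|F(x_n)\|\le g(t_n). \tag{10}$$

This holds for $n=0$; assume it for $n$. Lemma 2 gives $\|y_n-x_n\|\le-g(t_n)/g'(t_n)=s_n-t_n$. Hence $\|y_n-x_0\|\le s_n<r_1$, and $(y_n,s_n)\in P$. With $z_n=(x_n+y_n)/2$ we then have $(z_n,m_n)\in P$, so $F'(z_n)$ is invertible and $x_{n+1}$ is defined. By (3) and (5),

$$x_{n+1}-y_n=-F'(z_n)^{-1}[F'(z_n)-F'(x_n)](y_n-x_n),$$
$$t_{n+1}-s_n=-g'(m_n)^{-1}[g'(m_n)-g'(t_n)](s_n-t_n).$$

By Lemma 2, each of the three factors in the first line is bounded in norm by the factor below it. Therefore

$$(x_n,t_n)\preceq(y_n,s_n)\preceq(x_{n+1},t_{n+1}), \tag{11}$$

and $(x_{n+1},t_{n+1})\in P$ because $t_{n+1}<r_1$. For the three points (11), inequality (8) reads exactly $\|F(x_{n+1})\|\le g(t_{n+1})$. This proves (10).

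By (11), $\|x_k-x_n\|\le t_k-t_n$ for $k\ge n$. So $\{x_n\}$ converges to a point $x^*\in\overline{S(x_0,r_1)}$ satisfying (9), and (10) gives $F(x^*)=0$.

For uniqueness, let $w\in\Omega$ be a solution with $v=\|w-x_0\|\le\alpha$. Taking $(x,t)=(y,s)=(x_0,0)$ in (8), we get

$$v-\eta\le\|F(x_0)+w-x_0\|\le g(v)-\eta+v.$$

Thus $g(v)\ge0$, so $v\le r_1$, that is, $(x_0,t_0)\preceq(w,r_1)$.

Whenever $(x_n,t_n)\preceq(y,s)\preceq(w,r_1)$ in $P$, inequality (8), with $F(w)=0$ and $g(r_1)=0$, and the bound on the inverse in Lemma 2 give

$$\Big\|w-x_n+F'\Big(\frac{x_n+y}2\Big)^{-1}F(x_n)\Big\|\le r_1-t_n+g'\Big(\frac{t_n+s}2\Big)^{-1}g(t_n).$$

Suppose $(x_n,t_n)\preceq(w,r_1)$. The choice $(y,s)=(x_n,t_n)$ gives $(y_n,s_n)\preceq(w,r_1)$, and then $(y,s)=(y_n,s_n)$ gives $(x_{n+1},t_{n+1})\preceq(w,r_1)$. By induction, $\|w-x_n\|\le r_1-t_n$ for all $n$, so $w=x^*$. □

In [10] the solution is placed in the open ball $S(x_0,\alpha)$. For $\eta<\beta$ this follows from Theorem 4, since then $r_1<\alpha$. For $\eta=\beta$ the solution can lie on the boundary (Example 1), which is why we state uniqueness in the closed ball.

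The two special cases in [10] follow by choosing $L$.

**Corollary 5** (Kantorovich type). *Let $\gamma>0$ and $K\ge0$. Assume that $\|F'(x_0)^{-1}F(x_0)\|\le\eta$, $\|F'(x_0)^{-1}F''(x_0)\|\le\gamma$, and*

$$\|F'(x_0)^{-1}(F''(y)-F''(x))\|\le K\|y-x\|\quad(x,y\in\Omega),\qquad 0<\eta\le\frac{2\big(\gamma+2\sqrt{\gamma^2+2K}\big)}{3\big(\gamma+\sqrt{\gamma^2+2K}\big)^2}.$$

*Let $r_1$ be the least positive root of $g(t)=\eta-t+\gamma t^2/2+Kt^3/6$. If $\overline{S(x_0,r_1)}\subset\Omega$, then the conclusions of Theorem 4 hold with $\alpha=2/\big(\gamma+\sqrt{\gamma^2+2K}\big)$.*

*Proof.* Take $L(u)=\gamma+Ku$. The stated upper bound for $\eta$ is $\beta$. □

**Corollary 6** (Smale type). *Let $\gamma>0$, $0<\eta\gamma\le3-2\sqrt2$, and $\alpha=(1-1/\sqrt2)/\gamma$. Assume that $F$ is three times Fréchet differentiable, $\|F'(x_0)^{-1}F(x_0)\|\le\eta$, $\|F'(x_0)^{-1}F''(x_0)\|\le2\gamma$, and*

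$$\|F'(x_0)^{-1}F'''(x)\|\le\frac{6\gamma^2}{(1-\gamma\|x-x_0\|)^4},\qquad x\in\Omega\cap S(x_0,\alpha).$$

*Let $r_1$ be the least positive root of $g(t)=\eta-t+\gamma t^2/(1-\gamma t)$. If $\overline{S(x_0,r_1)}\subset\Omega$, then the conclusions of Theorem 4 hold.*

*Proof.* Take $L(u)=2\gamma(1-\gamma u)^{-3}$ on $[0,1/\gamma)$, so that $\beta=(3-2\sqrt2)/\gamma$. The bound on $F'''(x)$ equals $L'(\rho(x))$. The mean value inequality for $F''(x+\tau(y-x))$ and $L(\rho(x)+\tau\|y-x\|)$ then gives the last condition in (6). □

## 3. Numerical Examples

The first example concerns the limiting case $\eta=\beta$, and the second has $\eta<\beta$.

**Example 1.** On $\Omega=\mathbb R$, take $x_0=0$ and

$$F(x)=\frac{x^3}6+\frac{x^2}4-x+\frac7{12}=\frac{(x-1)^2(2x+7)}{12}.$$

Corollary 5 applies with $\gamma=1/2$, $K=1$, $\eta=\beta=7/12$, and $r_1=\alpha=1$. Here $F=g$, so $x_n=t_n$ and (9) is an equality for every $n$. The limit is $x^*=1$, and the open ball $S(0,1)$ contains no solution.

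**Example 2.** On $\Omega=C[0,1]$ with the maximum norm, take $x_0=0$ and

$$F(x)(\sigma)=\frac38-x(\sigma)+\frac12\,x(\sigma)\int_0^1k(\sigma,\tau)x(\tau)\,d\tau,$$

where $k$ is continuous and $|k|\le1$. Then $F'(0)=-I$, and $F''$ is constant with norm at most $1$. Corollary 5 applies with $\eta=3/8$, $\gamma=1$, and $K=0$. We have $g(t)=\frac12\big(\frac12-t\big)\big(\frac32-t\big)$, $r_1=1/2$, and $\alpha=1$, so $F$ has exactly one zero $x^*$ in the closed unit ball.

For $a_n=\frac12-t_n$ and $b_n=\frac32-t_n$, the recursion (5) becomes

$$a_{n+1}=\frac{a_n^3}{a_n^2+a_nb_n+b_n^2},\qquad b_{n+1}=\frac{b_n^3}{a_n^2+a_nb_n+b_n^2}.$$

Thus $b_n/a_n=3^{3^n}$. Since $b_n-a_n=1$, estimate (9) reads $\|x_n-x^*\|\le1/(3^{3^n}-1)$; see Table 1.

Table 1: The error bound in Example 2, to three significant digits.

| $n$ | 1 | 2 | 3 |
|---|---|---|---|
| $r_1-t_n$ | $3.85\times10^{-2}$ | $5.08\times10^{-5}$ | $1.31\times10^{-13}$ |

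## References

[1] L. V. Kantorovich, "On Newton's method," *Trudy Matematicheskogo Instituta imeni V. A. Steklova*, vol. 28, pp. 104–144, 1949 (Russian).

[2] S. Smale, "Newton's method estimates from data at one point," in *The Merging of Disciplines: New Directions in Pure, Applied, and Computational Mathematics*, pp. 185–196, Springer, New York, 1986.

[3] X. Wang, "Convergence of Newton's method and inverse function theorem in Banach space," *Mathematics of Computation*, vol. 68, no. 225, pp. 169–186, 1999.

[4] J. F. Traub, *Iterative Methods for the Solution of Equations*, Prentice-Hall, Englewood Cliffs, 1964.

[5] M. Frontini and E. Sormani, "Some variant of Newton's method with third-order convergence," *Applied Mathematics and Computation*, vol. 140, no. 2-3, pp. 419–426, 2003.

[6] D. Chen and I. K. Argyros, "On the midpoint iterative method for solving nonlinear operator equations in Banach space and its applications in integral equations," *Revue d'Analyse Numérique et de Théorie de l'Approximation*, vol. 23, no. 2, pp. 139–152, 1994.

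[7] J. A. Ezquerro, M. A. Hernández, and M. A. Salanova, "Recurrence relations for the midpoint method," *Tamkang Journal of Mathematics*, vol. 31, no. 1, pp. 33–41, 2000.

[8] I. K. Argyros and S. K. Khattri, "An improved semilocal convergence analysis for the midpoint method," *Journal of Numerical Analysis and Approximation Theory*, vol. 45, no. 2, pp. 109–127, 2016.

[9] Y. Zhao and Q. Wu, "Convergence analysis for a deformed Newton's method with third-order in Banach space under γ-condition," *International Journal of Computer Mathematics*, vol. 86, no. 3, pp. 441–450, 2009.

[10] R. Lin, Y. Zhao, Z. Šmarda, Y. Khan, and Q. Wu, "Newton-Kantorovich and Smale uniform type convergence theorem for a deformed Newton method in Banach spaces," *Abstract and Applied Analysis*, vol. 2013, Article ID 923898, 8 pages, 2013.

[11] O. P. Ferreira and B. F. Svaiter, "Kantorovich's theorem on Newton's method," arXiv:1209.5704.

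[12] Y. Ling and X. Xu, "Semilocal convergence behavior of Halley's method using Kantorovich's majorants principle," arXiv:1212.0719.

[13] P. W. Meyer, "A unifying theorem on Newton's method," *Numerical Functional Analysis and Optimization*, vol. 13, pp. 463–473, 1992.

[14] S. Z. Németh, "The Banach fixed point principle viewed as a monotone convergence with respect to the Lorentz cone," arXiv:1403.4028.

[15] J. Dieudonné, *Foundations of Modern Analysis*, Academic Press, New York, 1960.
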